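# Beyond 1 − 1/e in Any Dimension: Submodular Maximization with Learnable Marginal Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy submodular maximization can be accelerated when marginal gains are read off known embeddings of the items. For quadratic embeddings of bounded norm, Liu, Qin, Song, Wang and Zhao obtain $(1-1/e)\mathrm{OPT}-O(\epsilon k)$ in this way. We show that their assumption makes the factor $1-1/e$ unnecessary, and that the reason is learnability of the marginal gains.

First, in every dimension, $(en/k)^{O(1/\epsilon^2)}$ nonadaptive evaluations give $\mathrm{OPT}-\epsilon k$, even without submodularity. An exponent of this order is needed for any constant improvement on $1-1/e$. Second, we prove a dichotomy for monotone submodular functions whose level sets of marginal gains lie in a known range space. Finite VC dimension gives a polynomial-time $(1-\epsilon)$-approximation, and infinite VC dimension makes $1-1/e$ optimal. Third, we determine the minimax error under pure differential privacy for bounded embeddings. For range spaces we give a private approximation scheme whose additive error does not depend on $k$.

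## 1 Introduction

Selecting $k$ of $n$ items to maximize a monotone submodular function is a basic step in summarization, experimental design and data selection. The greedy algorithm achieves ratio $1-1/e$ [NWF78]. No better constant is possible with polynomially many value queries [NW78], or in polynomial time for coverage functions unless P = NP [Fei98].

In machine learning, the items usually come with feature vectors, and the gain of an item is a simple function of its features. Liu et al. [LQS+23] model this by the quadratic embedding
$$f(S\cup\{i\})-f(S)=u_i^\top h(S)u_i .$$
Their data structures work with bounded $\|u_i\|_2$ and $\|h(S)\|_F$, and turn each greedy step into an inner product search. The resulting guarantee is $(1-1/e)\mathrm{OPT}-O(\epsilon k)$. Their private version loses a further term that grows as $k^{3/2}$.

That work uses the embedding only to make the steps of greedy cheaper. However, the query lower bound works by hiding the optimum among items that look alike, and an embedding limits what can be hidden. This leads to our question:

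*Which descriptions of the marginal gains allow us to beat $1-1/e$, and at what cost?*

**Our Results.** We first answer the question for the model of [LQS+23].

**Theorem 1.1** (Embeddings, informal version of Theorems 5.1 and 7.4). *Let $f$ be any set function with a bounded quadratic embedding, in any dimension $d$. A $k$-set of value at least $\mathrm{OPT}-\epsilon k$ can be found with $(en/k)^{O(1/\epsilon^2)}$ evaluations of $f$ and $(en/k)^{O(1/\epsilon^2)}nd$ further time. Conversely, for every constant $c>1-1/e$, reaching $c\cdot\mathrm{OPT}-\epsilon k$ takes $(n/k)^{\Omega(\min\{k,1/\epsilon^2\})}$ queries, even for monotone submodular $f$.*

So the cost of passing $1-1/e$ and the cost of reaching ratio $1$ are polynomially related. When $\epsilon$ is fixed and a constant fraction of the items is selected, the algorithm takes linear time and evaluates $f$ a constant number of times.

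The proof needs neither quadratic forms nor linear structure. It extends to a classification of all models that are specified through the sets $\{i:\text{the gain of } i \text{ exceeds }\theta\}$.

**Theorem 1.2** (Dichotomy, informal version of Theorems 5.2 and 7.9). *Consider monotone submodular functions whose level sets of marginal gains lie in a known range space of VC dimension $D$. If $D$ is finite, there is a $(1-\epsilon)$-approximation in time $n^{O(D/\epsilon^4)}$, and the linear dependence of the exponent on $D$ is necessary. If $D$ is infinite, no algorithm with $2^{o(n)}$ queries beats $1-1/e$ by a constant.*

Theorem 7.6 is the real-valued counterpart. A symmetric convex class of gain profiles admits an additive scheme with polynomially many queries if and only if it is learnable.

**Theorem 1.3** (Privacy, informal version of Theorems 8.1 and 8.2). *Let $f$ have sensitivity $\Lambda$, and put $\sigma=\Lambda\ln(en/k)/\epsilon_p$. For public bounded embeddings, the minimax additive error under $\epsilon_p$-differential privacy is*
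$$\Theta\big(\min\{k\sigma,\ k^{2/3}\sigma^{1/3},\ k\}\big).$$
*For public range spaces, the scheme of Theorem 1.2 can be made private with additive error $O(\epsilon^{-4}D\Lambda\log^3 n/\epsilon_p)$.*

For comparison, general submodular objectives require private error $\Omega(k\sigma)$ [GLM+10].

**Roadmap.** Section 2 discusses earlier work, and Section 3 defines the models. Section 4 outlines the ideas. Section 5 states the lower bounds that serve as our benchmark, and Section 6 lists the tools we cite. Section 7 proves the main inequality and gives the algorithms. Section 8 treats privacy, and Section 9 concludes.

## 2 Related Work

**Submodular functions.** Ratios above $1-1/e$ are known under bounded curvature [SVW17], and they can be certified on individual instances [BQS21]. For coverage by a set system of bounded VC dimension, [BKL12] give an approximation scheme with running time exponential in $k$. Their VC dimension is that of the covering sets. Ours is that of the marginal gains, and our running time is polynomial for all $k$. Approximation schemes are also known for classes of functions of a constant number of linear forms [MS13]. Our hard instances adapt those of [NW78, Von13].

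**Differential privacy.** Private submodular maximization began with [GLM+10] for decomposable objectives. It was extended to bounded sensitivity in [MBKK17], and recently to knapsack constraints in [ZM26]. For decomposable objectives, [GKK+24] achieve ratio $1-1/e-\eta$ with error $O(k\Lambda\log n/(\eta\epsilon_p))$ under pure privacy. Running the exponential mechanism over a net built from small samples is the idea of [BLR08]. Our private lower bound is a packing argument in the style of [HT10].

**Sampling and sparsification.** Guessing a small sample of the optimum and completing it by a linear program is the method of [AKK99] for dense problems. Barman [Bar15] uses Maurey's sampling lemma in a similar way for bilinear objectives. Both rely on an explicit algebraic form of the objective. Our new ingredient, Theorem 7.2, makes the method apply to black-box set functions. Functions with few distinct gradients also appear in nonlinear large deviations [CD16, Eld18]. Algorithm 1 uses a sampled form of herding [Wel09], and Lemma 7.7 uses the sample-and-filter idea of [KMVV13, BS18].

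## 3 Preliminary

### 3.1 Notations

The ground set is $[n]$, with $n\ge2$, and $f(\emptyset)=0$. We write $f(Z|S)=f(S\cup Z)-f(S)$ and $\Delta_f(i|S)=f(\{i\}|S)$. The function $f$ is *monotone* if all these gains are nonnegative. It is *submodular* if $\Delta_f(i|T)\le\Delta_f(i|S)$ whenever $S\subseteq T$ and $i\notin T$.

For $\phi\in\mathbb R^n$, let $\phi(S)=\sum_{i\in S}\phi(i)$. Matrices carry the Frobenius inner product and norm. Arithmetic operations have unit cost.

### 3.2 Goal

Let $\mathrm{OPT}=\max_{|S|=k}f(S)$. Given value queries to $f$, we want a $k$-set of value close to $\mathrm{OPT}$. For monotone $f$, smaller sets are also allowed. The loss is nonnegative, so a bound on its expectation becomes a high-probability bound by Markov's inequality and repetition.

### 3.3 Representation of $f(S)$

**Definition 3.1** (Bounded quadratic embedding, after [LQS+23]). Vectors $u_1,\dots,u_n\in\mathbb R^d$ with $\|u_i\|_2\le1$ *embed $f$ with error $\beta$* if, for each $S$, there is a matrix $h(S)$ with $\|h(S)\|\le1$ and
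$$|\Delta_f(i|S)-u_i^\top h(S)u_i|\le\beta\qquad\text{for all } i\notin S.$$
Unless stated otherwise, $\beta=0$. We write $a_i=u_iu_i^\top$, $a(S)=\sum_{i\in S}a_i$, and $a(x)=\sum_i x_ia_i$ for $x\in\mathbb R^n$.

An example is probabilistic coverage, $f(S)=k\,\mathbb E_v[1-\prod_{i\in S}(1-\langle u_i,v\rangle^2/k)]$, where $v$ is a random unit vector.

**Definition 3.2** (Profile class). A bounded set $\Phi\subseteq\mathbb R^n$ *represents* $f$ if, for each $S$, some $\phi_S\in\Phi$ satisfies $\phi_S(i)=\Delta_f(i|S)$ for all $i\notin S$. We call $\Phi$ *$(\Gamma,\beta)$-tame* if every sequence $i_1,\dots,i_j$ in $[n]$ satisfies
$$\mathbb E\sup_{\phi\in\Phi}\Big|\sum_{t=1}^j s_t\phi(i_t)\Big|\le\Gamma\sqrt j+\beta j,$$
where the $s_t$ are independent uniform signs.

**Definition 3.3** (Range space). A family of sets $\mathcal R$ *represents* a monotone $f$ if, for each $S$ and each $\theta\ge0$, some $A\in\mathcal R$ satisfies
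$$A\setminus S=\{i\notin S:\Delta_f(i|S)>\theta\}.$$
The VC dimension of $\mathcal R$ is the supremum of the sizes of sets $W$ that it *shatters*, meaning that every subset of $W$ equals $A\cap W$ for some $A\in\mathcal R$.

For example, the gains of $\log\det(I+\sum_{i\in S}u_iu_i^\top)$ are not quadratic forms. Their level sets are cut out by quadrics, which have VC dimension $O(d^2)$.

A class or range space may live on an infinite universe. An instance then takes $n$ points of the universe as its ground set, and we restrict the class to them. The algorithm knows the vectors, the class or the range space. It does not need to know $h(S)$, $\phi_S$ or $A$.

### 3.4 Differential Privacy

A dataset $\mathcal X$ determines an objective $f_{\mathcal X}$. Two datasets are neighbors if they differ in one record. The sensitivity is at most $\Lambda$ if $|f_{\mathcal X}(S)-f_{\mathcal X'}(S)|\le\Lambda$ for all neighbors and all $S$. An algorithm is *$\epsilon_p$-DP* if passing to a neighbor changes the probability of every output event by a factor of at most $e^{\epsilon_p}$. The embedding vectors and the range space are public.

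## 4 Technique Overview

**From marginal gains to values.** Suppose that no profile distinguishes $S$ from $T$, in the sense that $\phi(S)\approx\phi(T)$ for all $\phi\in\Phi$. We want to conclude that $f(S)\approx f(T)$. Exchanging items one at a time does not show this, since each exchange uses a different profile.

We exchange all items at once, along a random interpolation. Each profile is then valid only on the items absent from the current random set, and it depends on that set. The resulting bias is a generalization error, so uniform convergence bounds it.

**Imitating the optimum.** A sample of $O(1/\epsilon^2)$ optimal items predicts $\phi(O)$ for all profiles simultaneously, where $O$ is the optimum. We guess this sample and construct any feasible set with the same statistics.

**From additive to relative error.** For range spaces, we first select $\epsilon k$ items so that the remaining gains are effectively $O(\mathrm{OPT}/(\epsilon k))$. Doing this with $O(\epsilon^{-1}\log n)$ random blocks, each drawn from one range, keeps the number of private selections independent of $k$.

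## 5 Benchmark: Where the Greedy Ratio Is Optimal

Fix $\eta\in(0,1/6]$. In this section, "large" and the $\Omega$ notation depend on $\eta$. Algorithms may be randomized and must succeed with probability $2/3$.

**Theorem 5.1** (Embeddings). *Let $k$, $n/k$ and $1/\epsilon$ be large. Achieving $(1-1/e+2\eta)\mathrm{OPT}-\epsilon k$ for monotone submodular functions with a known bounded quadratic embedding requires $(n/k)^{\Omega(\min\{k,\epsilon^{-2}\})}$ queries. This holds even if every $h(S)$ is positive semidefinite and a query returns both $f(S)$ and $h(S)$.*

**Theorem 5.2** (Range spaces). *If $\mathcal R$ shatters a set of large size $D$, then ratio $1-1/e+2\eta$ for monotone submodular functions represented by $\mathcal R$ requires $2^{\Omega(D)}$ queries, already when $n=D$. For some range spaces of VC dimension $D$, it requires $(n/D)^{\Omega(D)}$ queries whenever $n/D$ is large.*

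Both proofs are in Appendix A.

## 6 Tools from Previous Works

**Lemma 6.1** (Standard probability and VC bounds, see [Ver18]).

1. *If $i_1,\dots,i_m$ are i.i.d., then $\mathbb E\sup_\phi|\sum_t(\phi(i_t)-\mathbb E\phi(i_t))|\le2\,\mathbb E\sup_\phi|\sum_t s_t\phi(i_t)|$.*
2. *A range space on $[n]$ of VC dimension at most $D$, where $D\ge1$, has at most $(n+1)^D$ ranges. Their indicator vectors form a $(C_0\sqrt D,0)$-tame class, where $C_0$ is an absolute constant.*
3. *If $X$ is a sum of independent $[0,1]$-valued variables and $\mathbb EX\le\mu\le\theta$, then $\Pr[X\ge\theta]\le(e\mu/\theta)^\theta$.*

A class $\Phi$ *$\gamma$-shatters* $W$ if there is $r\in\mathbb R^W$ such that, for every $s\in\{\pm1\}^W$, some $\phi\in\Phi$ has $s_i(\phi(i)-r_i)\ge\gamma$ on $W$. We call $\Phi$ *learnable* if, for each $\gamma>0$, its $\gamma$-shattered sets have bounded size. This condition characterizes distribution-free uniform convergence [ABCH97].

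**Lemma 6.2** ([ABCH97]). *Fix a learnable class of $[-1,1]$-valued functions and fix $\gamma>0$. The restriction of the class to any $j$ points has a $\gamma$-net in $\ell_\infty$ of size $2^{O(\log^2(2j))}$.*

**Lemma 6.3** (Dependent rounding [Sri01, CVZ10]). *Given a convex combination $x$ of bases of a matroid, one can sample in polynomial time a base $T$ with $\Pr[i\in T]=x_i$ and $\Pr[i,j\in T]\le x_ix_j$ for $i\ne j$. When the bases are all $k$-sets, the time is $O(n)$.*

**Lemma 6.4** (Exponential mechanism and composition [MT07, DR14]). *One can select among $N$ candidates with scores of sensitivity $\Lambda$ under $\epsilon_p$-DP, with expected loss at most $2\Lambda\ln N/\epsilon_p$. Privacy parameters add under adaptive composition.*

**Lemma 6.5** (Folklore). *Let $g$ be submodular with $g(\emptyset)=0$. Along a uniformly random ordering of a set $Y$, the expected increments of $g$ are nonincreasing. Hence a uniform $b$-subset $Z$ of $Y$ has $\mathbb Eg(Z)\ge(b/|Y|)g(Y)$.*

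## 7 Transfer Inequality and Main Algorithms

Section 7.1 proves the inequality behind all our algorithms. Section 7.2 applies it to embeddings, Section 7.3 to learnable classes, and Section 7.4 to range spaces.

### 7.1 The Transfer Inequality

**Lemma 7.1** (Bernoulli samples). *Let $\Phi$ be $(\Gamma,\beta)$-tame. Let $X_i$, for $i\in W\subseteq[n]$, be independent Bernoulli variables with means $x_i$, and put $v=\sum_{i\in W}x_i(1-x_i)$. Then*
$$\mathbb E\sup_{\phi\in\Phi}\Big|\sum_{i\in W}(X_i-x_i)\phi(i)\Big|\le\Gamma\sqrt{2v}+2\beta v.$$

*Proof.* By Jensen's inequality, replacing each $x_i$ by an independent copy $X_i'$ of $X_i$ cannot decrease the left side. Condition on $Y=\{i:X_i\ne X_i'\}$. The differences $X_i-X_i'$ for $i\in Y$ are then independent uniform signs, so the conditional expectation is at most $\Gamma\sqrt{|Y|}+\beta|Y|$. Now use $\mathbb E|Y|=2v$ and concavity. ∎

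**Theorem 7.2** (Transfer inequality). *Let $f$ be any set function represented by a $(\Gamma,\beta)$-tame class $\Phi$. For all $S,T$ of size at most $k$,*
$$f(S)-f(T)\le\sup_{\phi\in\Phi}\big(\phi(S)-\phi(T)\big)+4.5\,\Gamma\sqrt k+2\beta k .$$

*Proof.* Put $P=S\setminus T$ and $Q=T\setminus S$. For $t\in[0,1]$, let the random set $R$ contain each $i$ independently with probability $x_i$, where $x=t\mathbf 1_S+(1-t)\mathbf 1_T$. Let $X_i$ be the indicator of $i\in R$.

The polynomial $F(t)=\mathbb Ef(R)$ satisfies $F(0)=f(T)$ and $F(1)=f(S)$. Its derivative is
$$F'(t)=\sum_{i\in P}\mathbb E\Delta_f(i|R\setminus\{i\})-\sum_{i\in Q}\mathbb E\Delta_f(i|R\setminus\{i\}).$$

Fix $t\in(0,1)$ and $i\in P\cup Q$. If $X_i=0$, then $\phi_R(i)=\Delta_f(i|R\setminus\{i\})$. Since $R\setminus\{i\}$ is independent of $X_i$,
$$\mathbb E\Delta_f(i|R\setminus\{i\})=\frac{\mathbb E[(1-X_i)\phi_R(i)]}{1-x_i}=\mathbb E\phi_R(i)-\frac{\mathbb E[(X_i-x_i)\phi_R(i)]}{1-x_i}.$$
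Substituting this identity gives
$$F'(t)=\mathbb E[\phi_R(S)-\phi_R(T)]-\frac1{1-t}\mathbb E\sum_{i\in P}(X_i-x_i)\phi_R(i)+\frac1t\mathbb E\sum_{i\in Q}(X_i-x_i)\phi_R(i).$$

The first term is at most the supremum in the statement. Lemma 7.1 applies to each of the two sums with $v\le kt(1-t)$. It is uniform over $\Phi$, so the dependence of $\phi_R$ on $R$ does no harm. Since $\frac1t+\frac1{1-t}=\frac1{t(1-t)}$, the last two terms total at most
$$\Gamma\sqrt{\frac{2k}{t(1-t)}}+2\beta k .$$
Integrate over $t$, using $\int_0^1(t(1-t))^{-1/2}dt=\pi$ and $\pi\sqrt2<4.5$. ∎

**Corollary 7.3** (Embeddings). *If $u_1,\dots,u_n$ embed $f$ with error $\beta$, then for $|S|,|T|\le k$,*
$$|f(S)-f(T)|\le\|a(S)-a(T)\|+4.5\sqrt k+4\beta k.$$

*Proof.* Let $\Phi$ consist of the profiles $i\mapsto\langle a_i,M\rangle+w_i$ with $\|M\|\le1$ and $\|w\|_\infty\le\beta$. This class represents $f$. It is $(1,\beta)$-tame, because $\mathbb E\|\sum_{t\le j}s_ta_{i_t}\|^2\le j$. The supremum in Theorem 7.2 is at most $\|a(S)-a(T)\|+2\beta k$. ∎

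### 7.2 Maximization with an Embedding

Let $m=\lceil324/\epsilon^2\rceil$. The following procedure never looks at $f$ or $h$.

> **Algorithm 1** (One trial)
> 1. Draw $i_1,\dots,i_m$ independently and uniformly from $[n]$. Set $\mu=\frac1m\sum_ta_{i_t}$ and $r_0=0$.
> 2. For $t=1,\dots,m$: let $B_t$ be a $k$-set maximizing $\langle a(B_t),r_{t-1}\rangle$, draw $j_t$ uniformly from $B_t$, and set $r_t=r_{t-1}+\mu-a_{j_t}$.
> 3. Round $x=\frac1m\sum_t\mathbf 1_{B_t}$ by Lemma 6.3, and return the resulting set $T$.

**Theorem 7.4** (Dimension-free scheme). *Let $u_1,\dots,u_n$ embed an arbitrary set function $f$ with error $\beta$, and let $\epsilon,\delta\in(0,1/2]$. From the vectors alone, one can generate a list of*
$$N\le(en/k)^{O(\min\{k,\epsilon^{-2}\})}\log(1/\delta)$$
*sets of size $k$ in time $O(N\epsilon^{-2}nd)$. With probability at least $1-\delta$, some listed set has value at least $\mathrm{OPT}-(\epsilon+4\beta)k$. The same holds for maximization over the bases of a rank-$k$ matroid, with polynomial time per listed set.*

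*Proof.* If $k\le m$, list all feasible sets. There are at most $(en/k)^k$ of them. Otherwise, run $N=\lceil2(n/k)^m\ln(1/\delta)\rceil$ independent trials. For a matroid, $B_t$ ranges over the bases.

*The sample.* Let $O$ be optimal. With probability $(k/n)^m$, all of $i_1,\dots,i_m$ lie in $O$. Condition on this event. The indices are then i.i.d. uniform in $O$, so $\gamma:=\|\mu-a(O)/k\|$ satisfies $\mathbb E\gamma\le1/\sqrt m$.

*The iteration.* Fix the sample. By the choice of $B_t$,
$$\langle r_{t-1},\mu-a(B_t)/k\rangle\le\langle r_{t-1},\mu-a(O)/k\rangle\le\gamma\|r_{t-1}\|.$$
The conditional mean of $a_{j_t}$ is $a(B_t)/k$, and $\|\mu-a_{j_t}\|\le2$. Hence $\rho_t=(\mathbb E\|r_t\|^2)^{1/2}$ satisfies $\rho_t^2\le(\rho_{t-1}+\gamma)^2+4$. Induction gives $\rho_t\le\gamma t+2\sqrt t$. Next,
$$\mu-\frac{a(x)}k=\frac{r_m}m+\frac1m\sum_{t=1}^m\Big(a_{j_t}-\frac{a(B_t)}k\Big).$$
The summands are martingale differences with second moment at most $1$. So the expected norm of the left side is at most $\gamma+3/\sqrt m$. Adding $\gamma$ and averaging over the sample gives $\mathbb E\|a(O)-a(x)\|\le5k/\sqrt m$.

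*The rounding.* Let $(c_{ij})$ be the covariance matrix of $\mathbf 1_T$ given $x$. Its off-diagonal entries are nonpositive. Its rows sum to zero, because $|T|=k$. Therefore
$$\mathbb E\|a(T)-a(x)\|^2=\sum_{i,j}c_{ij}\langle a_i,a_j\rangle\le\sum_{i,j}|c_{ij}|=2\sum_ic_{ii}\le2k.$$

*The value.* Since $\sqrt k\le k/\sqrt m$, we obtain $\mathbb E\|a(O)-a(T)\|\le6.5k/\sqrt m$. With probability at least $1/2$, this norm is at most $13k/\sqrt m$. Corollary 7.3 then gives
$$f(O)-f(T)\le17.5k/\sqrt m+4\beta k\le(\epsilon+4\beta)k.$$
Thus each trial succeeds with probability at least $\frac12(k/n)^m$, and all trials fail with probability at most $\delta$.

*The time.* We store only the scores $\langle a_i,\mu\rangle$ and $\langle a_i,r_t\rangle$, and compute them using $\langle a_i,a_j\rangle=\langle u_i,u_j\rangle^2$. The top $k$ scores are found by linear-time selection, so a trial costs $O(mnd)$. For a matroid, the greedy algorithm for linear weights finds $B_t$. ∎

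### 7.3 An Extension: Learnable Classes

Let $\Phi\subseteq[-1,1]^n$ and $m\le k$.

> **Algorithm 2** ($\mathrm{Cover}(\Phi,k,m)$). For each $I=(i_1,\dots,i_m)\in[n]^m$:
> 1. Among $x\in[0,1]^n$ with $\sum_ix_i=k$, minimize $\sup_{\phi\in\Phi}|\frac km\sum_t\phi(i_t)-\langle\phi,x\rangle|$.
> 2. Pick each $i$ independently with probability $x_i$.
> 3. Add or delete as few items as possible to reach size $k$, and output the result $T_I$.

If $\Phi$ is finite, step 1 is a linear program of size polynomial in $n$ and $|\Phi|$.

**Lemma 7.5** (Covering). *If $\Phi$ is $(\Gamma,\beta)$-tame, then for every $k$-set $O$ there is a tuple $I$ with*
$$\mathbb E\sup_{\phi\in\Phi}|\phi(O)-\phi(T_I)|\le(6\Gamma+1)k/\sqrt m+6\beta k.$$

*Proof.* Apply Lemma 6.1(1) to uniform samples from $O$. It gives a tuple $I$ for which $x=\mathbf 1_O$ has objective at most $2k(\Gamma/\sqrt m+\beta)$ in step 1. By the triangle inequality, the minimizer $x$ satisfies
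$$\sup_\phi|\phi(O)-\langle\phi,x\rangle|\le4k(\Gamma/\sqrt m+\beta).$$
By Lemma 7.1, step 2 adds at most $\Gamma\sqrt{2k}+2\beta k$ in expectation. The sampled set has mean size $k$ and size variance at most $k$, so step 3 adds at most $\sqrt k$ in expectation. Finally, $\sqrt k\le k/\sqrt m$. ∎

The next theorem concerns the number of queries, with no limit on computation.

**Theorem 7.6** (Characterization by learnability). *Let $\Phi$ be a class of $[-1,1]$-valued functions on some universe.*

1. *If $\Phi$ is learnable, then for every $\epsilon>0$ there is an $m$ such that $n^m$ nonadaptive queries achieve expected value $\mathrm{OPT}-\epsilon k$ for every set function represented by $\Phi$.*
2. *If $\Phi$ is convex, symmetric and not learnable, then for some $\epsilon>0$, achieving $\mathrm{OPT}-\epsilon k$ with probability $2/3$ requires $2^{\Omega(n)}$ queries, even for monotone submodular functions represented by $\Phi$.*

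*Proof.* We prove part 1 here and part 2 in Appendix A. Let $\beta=\epsilon/16$, and take the net of Lemma 6.2 at scale $\beta/2$. The maximal inequality for finitely many subgaussian variables bounds the expectation in Definition 3.2 by $\beta j/2+O(\sqrt j\log(2j))$. So $\Phi$ is $(\Gamma,\beta)$-tame for some $\Gamma$ independent of $n$.

Choose $m$ with $(10.5\Gamma+1)/\sqrt m\le\epsilon/2$. If $k<m$, query all $k$-sets. Otherwise query all outputs of Algorithm 2. By Theorem 7.2 and Lemma 7.5, the best output has expected loss at most $(10.5\Gamma+1)k/\sqrt m+8\beta k\le\epsilon k$. ∎

### 7.4 An Extension: Relative Error for Range Spaces

Let $f$ be monotone submodular and represented by $\mathcal R$. Assume that $\mathcal R$ has VC dimension at most $D$, where $D\ge1$, and is given as a list of subsets of $[n]$. For $\epsilon\in(0,1/2]$, set $m=\lceil D/\epsilon^4\rceil$.

If $k\le2m$, we select among all $k$-sets. Otherwise, define
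$$J=\lceil\log_2n\rceil,\qquad b=\max\{1,\lfloor\epsilon^2k/J\rfloor\},\qquad L=\lfloor\epsilon k/b\rfloor,\qquad k'=k-Lb.$$
Since $\epsilon^2k/(2J)\le b\le\epsilon k$, we have
$$\frac{\epsilon k}{2b}\le L\le\frac{2J}\epsilon,\qquad k'\ge(1-\epsilon)k\ge m. \tag{1}$$
Let $Z_A(S)$ denote a uniformly random subset of $A\setminus S$ of size $\min\{b,|A\setminus S|\}$.

> **Algorithm 3** (Maximization with a range space)
> 1. Set $S_0=\emptyset$. For $t=0,\dots,L-1$, *select* $S_{t+1}$ among the sets $S_t\cup\{i\}$ for $i\in[n]$ and $S_t\cup Z_A(S_t)$ for $A\in\mathcal R$.
> 2. Let $S$ be one of $S_0,\dots,S_{L-1}$, with the index chosen uniformly.
> 3. Run $\mathrm{Cover}(\{\mathbf 1_{A\setminus S}:A\in\mathcal R\},k',m)$. *Select* the output among the sets $S\cup T_I$.

The output has size at most $Lb+k'=k$. Without privacy, "select" means taking a candidate of largest value. For the analysis, define
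$$\xi(S)=\max\Big\{\max_i\Delta_f(i|S),\ \max_{A\in\mathcal R}\mathbb Ef(Z_A(S)|S)\Big\}.$$

**Lemma 7.7** (Flattening). *Let $S\subseteq[n]$ and $\tau=12\xi(S)/b$. There is a set $B\supseteq S$ such that*
$$\max_i\Delta_f(i|B)\le\tau,\qquad|B\setminus S|\le4\epsilon^2k,\qquad f(B|S)\le\tau\epsilon^2k/2.$$

The proof is in Appendix B. The set $B$ is used only in the analysis.

**Lemma 7.8** (Utility). *Suppose each selection in step 1 loses at most $\zeta_1$ in expectation against the best candidate, and the selection in step 3 loses at most $\zeta_2$. Then the output has expected value at least*
$$(1-O(\epsilon))\mathrm{OPT}-O(\epsilon L\zeta_1)-\zeta_2 .$$

*Proof.* Condition on $S$, and take $B$ and $\tau$ from Lemma 7.7. Let $g(X)=f(X|B)$.

For each $X$ and $\theta\in[0,\tau)$, let $A_\theta$ be the range that Definition 3.3 provides for $B\cup X$ and $\theta$. We may choose it piecewise constant in $\theta$. Set
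$$\phi_X=\int_0^\tau\mathbf 1_{A_\theta\setminus B}\,d\theta .$$
For $i\notin B\cup X$, the gain $\Delta_g(i|X)$ lies in $[0,\tau]$ and therefore equals $\phi_X(i)$. For $i\in B\setminus X$, both are zero. So $g$ is represented by $\tau\cdot\mathrm{conv}\{\mathbf 1_{A\setminus B}:A\in\mathcal R\}$. Deleting a fixed set from every range does not increase the VC dimension, so this class is $(C_0\tau\sqrt D,0)$-tame.

Let $O$ be a best $k'$-set for $f$. By Lemma 6.5 and (1), $f(O)\ge(1-\epsilon)\mathrm{OPT}$. Let $T=T_I$ be the set that Lemma 7.5 provides for $O$ in step 3. For every $A\in\mathcal R$,
$$|O\cap(A\setminus B)|-|T\cap(A\setminus B)|\le|O\cap(A\setminus S)|-|T\cap(A\setminus S)|+|B\setminus S|.$$
The expected maximum of the right side over $A$ is $O(k\sqrt{D/m})+4\epsilon^2k=O(\epsilon^2k)$. Also $\sqrt{Dk}\le\epsilon^2k$, because $k\ge m$. Theorem 7.2 thus gives $\mathbb E[g(O)-g(T)]\le O(\tau\epsilon^2k)$.

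Monotonicity and submodularity give $f(B\cup O)\ge f(O)$ and $f(S\cup T)\ge f(B\cup T)-f(B|S)$. By (1), $\tau\epsilon^2k\le24\epsilon L\xi(S)$. Hence
$$\mathbb E[f(S\cup T)\mid S]\ge(1-\epsilon)\mathrm{OPT}-O(\epsilon L\,\xi(S)). \tag{2}$$

Round $t$ of step 1 gains at least $\mathbb E\xi(S_t)-\zeta_1$ in expectation. The total gain is $f(S_L)\le\mathrm{OPT}$. So $L\,\mathbb E\xi(S)\le\mathrm{OPT}+L\zeta_1$. Substitute this into (2), and subtract $\zeta_2$ for the final selection. ∎

**Theorem 7.9** (Approximation scheme). *Let a given range space of VC dimension at most $D$ represent a monotone submodular $f$. A set of at most $k$ items with expected value at least $(1-\epsilon)\mathrm{OPT}$ can be found with $n^{O(D/\epsilon^4)}$ time and queries.*

*Proof.* If $k\le2m$, enumeration is exact and considers at most $n^{2m}$ sets. Otherwise, apply Lemma 7.8 with $\zeta_1=\zeta_2=0$. Each round of step 1 has $n^{O(D)}$ candidates, and step 3 solves $n^m$ linear programs of size $n^{O(D)}$. Rescale $\epsilon$ by a constant. ∎

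## 8 Differential Privacy Analysis

Our algorithms access $f$ only to select from lists, so we can use the exponential mechanism for every selection. Privacy then needs only the sensitivity bound. The representation of $f$ is needed only for utility. Recall that $\sigma=\Lambda\ln(en/k)/\epsilon_p$, and put
$$E^*=\min\{k\sigma,\ k^{2/3}\sigma^{1/3},\ k\}.$$

**Theorem 8.1** (Minimax error for embeddings). *For objectives with a public bounded quadratic embedding:*

1. *For every $\epsilon\in(0,1/2]$, an $\epsilon_p$-DP algorithm achieves expected value $\mathrm{OPT}-3\epsilon k-O(\sigma/\epsilon^2)$, using $(en/k)^{O(1/\epsilon^2)}nd$ time and queries.*
2. *An $\epsilon_p$-DP algorithm achieves expected value $\mathrm{OPT}-O(E^*)$.*
3. *Fix $\eta\in(0,1/6]$. Let $\epsilon_p\le1$, and let $k$ and $n/k$ be large. Every $\epsilon_p$-DP algorithm has expected value at most $(1-1/e+2\eta)\mathrm{OPT}-\Omega_\eta(E^*)$ on some monotone submodular instance.*

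*Proof.* For part 1, generate the list of Theorem 7.4 with $\delta=\epsilon$. The list is independent of the data, and the logarithm of its length is $O(\epsilon^{-2}\ln(en/k))$. Every $k$-set has $|f(S)|\le k$, so the failure event costs at most $2\epsilon k$ in expectation. Now apply Lemma 6.4.

For part 2, any fixed $k$-set has loss at most $2k$. The exponential mechanism over all $k$-sets has loss at most $2k\sigma$. If $\sigma\le k/8$, part 1 with $\epsilon=(\sigma/k)^{1/3}$ has loss $O(k^{2/3}\sigma^{1/3})$. If $\sigma>k/8$, the bound $2k$ is already at most $4k^{2/3}\sigma^{1/3}$.

Part 3 is proved in Appendix C. ∎

For example, suppose $f$ is the average of $N$ users' functions, all embedded by the same vectors, and consider the sets of size $k$ that the algorithm evaluates. Their values have sensitivity at most $2k/N$. So $N=O(\log(en/k)/(\epsilon^3\epsilon_p))$ users suffice for error $\epsilon k$, in every dimension.

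**Theorem 8.2** (Error independent of $k$). *In the setting of Theorem 7.9 with a public range space, an $\epsilon_p$-DP algorithm runs in time $n^{O(D/\epsilon^4)}$ and achieves expected value*
$$(1-\epsilon)\mathrm{OPT}-O\big(\epsilon^{-4}D\Lambda\log^3n/\epsilon_p\big).$$

*Proof.* Give each selection in step 1 of Algorithm 3 the budget $\epsilon_p/(2L)$, and give the last selection $\epsilon_p/2$. Each candidate list depends only on earlier selections, public information and fresh randomness. Composition therefore gives $\epsilon_p$-DP.

By Lemma 6.4, we may take $\zeta_1=O(LD\Lambda\log n/\epsilon_p)$ and $\zeta_2=O(m\Lambda\log n/\epsilon_p)$. Apply Lemma 7.8 with $L=O(\epsilon^{-1}\log n)$, and rescale $\epsilon$. If $k\le2m$, the single selection among all $k$-sets loses $O(m\Lambda\log n/\epsilon_p)$. ∎

## 9 Conclusion

A known description of the marginal gains can change the approximability of submodular maximization. For bounded quadratic embeddings, we determined the query exponent for additive error $\epsilon k$ and the minimax private error, both up to constant factors. For range spaces, the VC dimension decides between an approximation scheme and the ratio $1-1/e$.

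We have not determined the best dependence on $\epsilon$ in Theorem 7.9, or the best power of $\log n$ in Theorem 8.2.

## Impact Statement

The results are theoretical. The privacy guarantees treat the item embeddings as public, and do not protect data that was used to train them.

# Appendix

**Roadmap.** Appendix A constructs the hard instances and proves the query lower bounds. Appendix B proves the flattening lemma. Appendix C proves the private lower bound.

## A Omitted Details of Benchmark

### A.1 The Hard Instances

Fix $\eta\in(0,1/6]$ and set $q_0=\lceil(2e\ln(1/\eta)/\eta)^2\rceil$. Assume that $k\ge2/\eta$ and $q:=\lfloor n/k\rfloor\ge q_0$. Let $\ell$ be an integer with $1\le\ell\le k$.

Write $k=k_1+\dots+k_\ell$ with $1\le k_j\le2k/\ell$. Choose disjoint blocks $C_{j,c}\subseteq[n]$ of size $k_j$, for $j\in[\ell]$ and $c\in[q]$. Each $z\in[q]^\ell$ determines a hidden $k$-set $O_z=\bigcup_jC_{j,z_j}$.

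For $0\le x\le\min\{y,1+\eta\}$, put $v=\max\{x-\eta,0\}$ and
$$G(x,y)=1-(1-v)e^{v-y},\qquad\bar G=\min\{G,1-\eta\}.$$
Define
$$g_z(S)=\bar G\big(|S\cap O_z|/k,\ |S|/k\big),\qquad g_0(S)=\bar G\big(0,|S|/k\big).$$

**Lemma A.1** (Structure). *The functions $g_z$ and $g_0$ are monotone submodular with gains at most $1/k$, and $\max_{|S|=k}g_z(S)=1-\eta$. For $0<\lambda\le1/(2\sqrt\ell)$, one family of vectors embeds all the functions $\lambda kg_z$ and $\lambda kg_0$, with positive semidefinite matrices $h_z(S)$ and $h_0(S)$.*

*Proof.* The function $G$ is continuously differentiable, with
$$\partial_yG=(1-v)e^{v-y},\qquad(\partial_x+\partial_y)G=e^{v-y}.$$
Both derivatives lie in $[0,1]$. Both are nonincreasing in the directions $(0,1)$ and $(1,1)$, because $v-y$ and $1-v$ are. Adding an item moves $(x,y)$ by $(0,1/k)$ or by $(1/k,1/k)$. So $G$ defines a monotone submodular function with gains at most $1/k$. Truncation at $1-\eta$ preserves these properties. Since $G(1,1)=1-\eta e^{-\eta}\ge1-\eta$, we have $g_z(O_z)=1-\eta$.

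At the point $(x,y)$ corresponding to $S$, put
$$\alpha_0=\bar G(x,y+\tfrac1k)-\bar G(x,y),\qquad\alpha_1=\bar G(x+\tfrac1k,y+\tfrac1k)-\bar G(x,y).$$
Since $\partial_xG\ge0$, we have $0\le\alpha_0\le\alpha_1\le1/k$.

Take orthonormal vectors $e_0$ and $e_{j,c}$. Let $u_i=(e_0+e_{j,c})/\sqrt2$ for $i\in C_{j,c}$, and let $u_i=e_0/\sqrt2$ for items in no block. Set
$$h_z(S)=2\lambda k\Big(\alpha_0e_0e_0^\top+(\alpha_1-\alpha_0)\sum_je_{j,z_j}e_{j,z_j}^\top\Big).$$
Then $u_i^\top h_z(S)u_i$ equals $\lambda k\alpha_1$ for $i\in O_z$ and $\lambda k\alpha_0$ otherwise, as required. Also $\|h_z(S)\|\le2\lambda k\sqrt\ell\,\alpha_1\le1$. For $h_0(S)$, use the same formula with both $\alpha_0$ and $\alpha_1$ equal to $\bar G(0,y+\frac1k)-\bar G(0,y)$. ∎

We say that $S$ *reveals* $z$ if $|S|<k\ln(1/\eta)$ and $|S\cap O_z|\ge\eta k/2$.

**Lemma A.2** (Hiding). *A fixed set reveals a uniform $z$ with probability at most $q^{-\eta\ell/8}$. If $S$ does not reveal $z$, then $g_z(S)=g_0(S)$ and $h_z(S)=h_0(S)$. If in addition $|S|\le k$, then*
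$$g_z(S)\le1-1/e\le(1-1/e+2\eta)(1-\eta)-\eta. \tag{3}$$

*Proof.* Let $|S|<k\ln(1/\eta)$. The variables $\frac\ell{2k}|S\cap C_{j,z_j}|$ are independent and lie in $[0,1]$. Their sum has mean at most $\ell\ln(1/\eta)/(2q)$. By Lemma 6.1(3), the sum reaches $\eta\ell/4$ with probability at most
$$\Big(\frac{2e\ln(1/\eta)}{\eta q}\Big)^{\eta\ell/4}\le q^{-\eta\ell/8}.$$

Now suppose that $S$ does not reveal $z$, and consider the three points used to define $\alpha_0$ and $\alpha_1$. If $y\ge\ln(1/\eta)$, then $\bar G=1-\eta$ at all three, because $(1-v)e^v\le1$. Otherwise $x+1/k<\eta$, so $v=0$ at all three. In both cases the value and the matrix agree with those of $g_0$.

The first inequality in (3) follows from $g_0(S)\le1-e^{-|S|/k}$. The second follows from $1-1/e+2\eta\le1$. ∎

**Lemma A.3** (Queries). *Suppose an algorithm makes at most $Q$ queries and, for every $z$, outputs a set revealing $z$ with probability at least $2/3$. Then $Q+1\ge\frac23q^{\eta\ell/8}$.*

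*Proof.* Fix the coins and run the algorithm with the answers of $g_0$ and $h_0$, for at most $Q$ queries. This fixes at most $Q+1$ sets, counting the output. If none of them reveals $z$, then the run on instance $z$ is identical and fails. By Lemma A.2, the success probability for uniform $z$ is at most $(Q+1)q^{-\eta\ell/8}$. Average over the coins. ∎

### A.2 Proof of Theorem 5.1

Take $\ell=\min\{k,\lfloor\eta^2/(5\epsilon^2)\rfloor\}$ and $\lambda=1/(2\sqrt\ell)$, so that $\eta\lambda>\epsilon$. Use the instances $\lambda kg_z$. By (3), a feasible set of value at least $(1-1/e+2\eta)\mathrm{OPT}-\epsilon k$ must reveal $z$. Apply Lemma A.3. ∎

### A.3 Proof of Theorem 5.2

Take the shattered set as the ground set, so that $n=D$ and every monotone function is represented. Use the instances $g_z$ with $\ell=k=\lfloor D/q_0\rfloor$. Then (3) and Lemma A.3 give the bound $2^{\Omega(D)}$.

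For the second claim, take $\ell=k=D-1$. Let $\mathcal R$ consist of the whole universe and all sets of size at most $k$. Its VC dimension is $D$. Every level set of the gains of $g_z$ at $S$ is $\emptyset$, $O_z\setminus S$ or $[n]\setminus S$. So $\mathcal R$ represents each $g_z$, and Lemma A.3 applies again. ∎

### A.4 Proof of Theorem 7.6, Part 2

For some $\gamma>0$, the class $\Phi$ $\gamma$-shatters a set $W$ of any desired size $n$. Let $\phi_s$ realize the sign pattern $s$. By symmetry and convexity, $\psi_s=(\phi_s-\phi_{-s})/2$ lies in $\Phi$. It satisfies $s_i\psi_s(i)\ge\gamma$ on $W$.

The convex hull of the restrictions $\psi_s|_W$ thus has support function at least $\gamma\|\cdot\|_1$, so it contains the cube $[-\gamma,\gamma]^W$. Hence $\Phi$ represents every function $\gamma kg_z$ on the ground set $W$.

Take $\eta=1/6$ and $\ell=k=\lfloor n/q_0\rfloor$. A feasible set that does not reveal $z$ has loss at least $\gamma k(1/e-1/6)>\gamma k/5$. Lemma A.3 proves the claim with $\epsilon=\gamma/5$. ∎

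## B Proof of Lemma 7.7: Flattening

Write $\xi=\xi(S)$. If $b=1$ or $\xi=0$, take $B=S$. Otherwise $\tau>0$ and $Jb\le\epsilon^2k$.

**Construction.** We build sets $S=B_0\subseteq B_1\subseteq\cdots$ with $|B_j\setminus S|\le jb$. Given $B_j$, let
$$H_j=\{i\notin B_j:\Delta_f(i|B_j)>\tau\}.$$
Choose $A_j\in\mathcal R$ with $A_j\setminus B_j=H_j$, and put $Y_j=A_j\setminus S$. Then $H_j\subseteq Y_j$ and $|Y_j|\le|H_j|+jb$. If $|Y_j|\le3Jb$, stop and set $B=B_j\cup Y_j$.

Otherwise, order $Y_j$ uniformly at random as $z_1,z_2,\dots$, and put $Z=\{z_1,\dots,z_b\}$. Let $H(Z)$ be the set of items whose gain over $B_j\cup Z$ exceeds $\tau$. By submodularity, $H(Z)\subseteq Y_j\setminus Z$. The definition of $\xi$, submodularity and Lemma 6.5 give
$$\xi\ge\mathbb Ef(Z|S)\ge\mathbb Ef(Z|B_j)\ge b\,\mathbb E\Delta_f(z_{b+1}|B_j\cup Z)\ge b\tau\,\frac{\mathbb E|H(Z)|}{|Y_j|}.$$
Hence $\mathbb E|H(Z)|\le|Y_j|/12$.

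By Markov's inequality, each of the events $|H(Z)|>|Y_j|/4$ and $f(Z|S)>3\xi$ has probability at most $1/3$. Fix a set $Z$ for which neither occurs, and let $B_{j+1}=B_j\cup Z$.

**Termination.** We have $|Y_{j+1}|\le|Y_j|/4+(j+1)b$. So $|Y_j|\le4^{-j}n+\frac43Jb$ for $j\le J$, and the process stops at some $j\le J$.

**The three bounds.** The set $B$ contains $H_j$, so every gain over $B$ is at most $\tau$. Its size satisfies $|B\setminus S|\le Jb+3Jb\le4\epsilon^2k$. By Lemma 6.5,
$$f(Y_j|S)\le\max\{1,|Y_j|/b\}\,\xi\le3J\xi .$$
Each of the at most $J$ earlier blocks has gain at most $3\xi$ over $S$. Subadditivity gives $f(B|S)\le6J\xi=\tau Jb/2\le\tau\epsilon^2k/2$. ∎

## C Proof of Theorem 8.1, Part 3

Use the instances of Appendix A with
$$\ell=\min\{k,\lceil(k/\sigma)^{2/3}\rceil\},\qquad\lambda=\min\Big\{\frac1{2\sqrt\ell},\ \frac{\eta\ell\Lambda\ln q}{16k\epsilon_p}\Big\},\qquad N=\Big\lceil\frac{\lambda k}\Lambda\Big\rceil .$$
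A dataset consists of $N$ records $w_1,\dots,w_N\in\{0\}\cup[q]^\ell$. Its objective is $\frac1N\sum_j\lambda kg_{w_j}$. By Lemma A.1 and averaging, this objective is monotone submodular and is embedded by fixed public vectors. Its sensitivity is at most $\lambda k/N\le\Lambda$.

The datasets $(z,\dots,z)$ and $(0,\dots,0)$ differ in $N$ records, so their output probabilities differ by a factor of at most $e^{\epsilon_pN}$. Since $\epsilon_p\le1$, we have $\epsilon_pN\le1+\frac{\eta\ell}{16}\ln q$. On the second dataset, the output is independent of $z$. By Lemma A.2, for uniform $z$, the output on $(z,\dots,z)$ reveals $z$ with probability at most
$$e^{\epsilon_pN}q^{-\eta\ell/8}\le e\,q^{-\eta\ell/16}\le\eta/2,$$
where the last step holds once $q$ is large in terms of $\eta$.

Since $g_z\le1$, inequality (3) shows that, for some $z$, the expected value of the output is at most
$$(1-1/e+2\eta)\mathrm{OPT}-\eta\lambda k/2 .$$

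It remains to bound $\lambda k$. Since $\ln q=\Theta(\ln(en/k))$, we have $\lambda k=\Omega_\eta(\min\{k/\sqrt\ell,\ \ell\sigma\})$. There are three cases.

- If $\sigma\ge k$, then $\ell=1$ and the minimum is $k$.
- If $k^{-1/2}\le\sigma<k$, then $\ell$ is within a factor $2$ of $(k/\sigma)^{2/3}$, and the minimum is $\Theta(k^{2/3}\sigma^{1/3})$.
- If $\sigma<k^{-1/2}$, then $\ell=k$ and the minimum is $k\sigma$.

In each case $\lambda k=\Omega_\eta(E^*)$. ∎
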